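\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\st}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xs}{\mathbf{x}^{\star}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\title{The Sharp Conditioning Threshold for\\ Sparsity-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

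\begin{document}
\maketitle

\begin{abstract}
Guarantees for sparsity-constrained optimization usually assume that the cost is well conditioned on sparse subspaces. Bahmani, Raj, and Boufounos proved that Gradient Support Pursuit (GraSP) approximates an $s$-sparse optimum of any cost with a Stable Restricted Hessian (SRH) of constant $\mu_{4s}\le(1+\sqrt3)/2\approx1.37$. In this paper we show that the threshold for such a guarantee is exactly $7+4\sqrt3\approx13.93$. More generally, for SRH of order $ts$ with $t\ge4/3$ it is $(\sqrt t+\sqrt{t-1})^2$. Below the threshold, a variant of GraSP converges linearly, at a rate independent of the dimension, down to an error proportional to the restricted gradient at the target. The same holds under a Stable Restricted Linearization (SRL). Above the threshold, every randomized algorithm in dimension $p\gg s$ needs $(p/s)^{\Omega(s)}$ queries, even if a query returns all derivatives at an arbitrary point. This bound uses no complexity assumption. We also prove that unmodified GraSP succeeds for $\mu_{4s}\le25/8$, which improves the known condition even for the squared error.
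\end{abstract}

\section{Introduction}
Many estimation problems in high dimensions call for a sparse vector that makes a non-quadratic cost $f$ small. The problem is intractable in general, so algorithms are analyzed under bounds on the curvature of $f$ along sparse directions. How much variation of this curvature can be tolerated determines which models the theory covers.

\citet{BRB} introduced GraSP for this problem, together with the SRH and SRL conditions. These conditions bound only the ratio $\mu_k$ of the largest to the smallest restricted curvature at each $k$-sparse point. They require neither global convexity nor a prescribed upper bound on the curvature. The main theorem of that work states that if $\mu_{4s}\le(1+\sqrt3)/2$ and the restricted curvature is at least $\epsilon$, then for any $s$-sparse target $\xs$ the iterates obey
\begin{equation}\label{eq:old}
\|\xh^{(i)}-\xs\|\le2^{-i}\norm{\xs}+\frac{6+2\sqrt3}{\epsilon}\norm{\nabla f(\xs)}_{(3s)}.
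\end{equation}
Here $\norm{\cdot}_{(r)}$ is the Euclidean norm of the $r$ entries of largest magnitude. Under SRL the same bound is obtained for $\mu_{4s}\le(3+\sqrt3)/4\approx1.18$.

This paper determines how far the hypothesis can be relaxed. Let
\[
\mu^\star(t)=\big(\sqrt t+\sqrt{t-1}\big)^2,\qquad\text{so that}\quad\mu^\star(4)=7+4\sqrt3 .
\]
We give an algorithm, Tilted GraSP, with a guarantee of the type \eqref{eq:old} whenever $\mu_{ts}<\mu^\star(t)$, under either SRH or SRL (Theorem~\ref{thm:upper}). For $t\ge4/3$ we prove that no algorithm that accesses $f$ through polynomially many queries can tolerate a constant larger than $\mu^\star(t)$ (Theorem~\ref{thm:lower}). Finally, we strengthen \eqref{eq:old} for GraSP itself, in the hypothesis, the rate, and the error constant (Theorem~\ref{thm:grasp}).

\subsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean and the operator norm, and $\angle(\vc u,\vc v)$ for the angle between two vectors. The vector $\vc v|_{\cK}$ agrees with $\vc v$ on $\cK\subseteq[p]$ and is zero elsewhere, and $\R^{\cK}$ is the subspace of such vectors. A best $r$-term approximation of $\vc v$ is denoted by $\vc v_r$, so $\norm{\vc v}_{(r)}=\norm{\vc v_r}$. The indicator vector of $\cS$ is $\vc 1_{\cS}$, and the Hessian of $f$ is $\vc H_f$.

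\subsection*{Paper Outline}
Earlier work is reviewed in \S\ref{sec:bg}. The algorithms, conditions, and theorems are stated in \S\ref{sec:alg} and applied to logistic regression in \S\ref{sec:log}. Open questions are collected in \S\ref{sec:end}. The proofs occupy Appendices~\ref{app:geom}--\ref{app:grasp}.

\section{Background}\label{sec:bg}
\subsection{Sparse Linear Regression and Compressed Sensing}
For the squared error, SRH with constant $\mu_k$ is, after scaling, the Restricted Isometry Property (RIP) with $\delta_k=(\mu_k-1)/(\mu_k+1)$, and GraSP is the CoSaMP algorithm of \citet{NT}. The weakest condition of order $4s$ for CoSaMP that we know of is $\delta_{4s}<0.5102$, or $\mu_{4s}$ below about $3.083$, due to \citet{ZL}. The same work treats Iterative Hard Thresholding for $\mu_{3s}<2+\sqrt5$.

\citet{CZ} proved that $\ell_1$-minimization recovers all $s$-sparse vectors if $\delta_{ts}<\sqrt{(t-1)/t}$, where $t\ge4/3$, and that this constant is sharp for $\ell_1$-minimization. Their condition is precisely $\mu_{ts}<\mu^\star(t)$, so the number $\mu^\star(t)$ originates in their work. \citet{RZ} recently obtained sharp RIP thresholds for global minimizers of the rank-restricted and the sparsity-restricted LASSO. These results concern linear measurements, and their sharpness refers to a particular estimator.

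\subsection{Beyond Linear Models}
Later work on general costs mostly assumes uniform upper and lower curvature bounds of order $ts$, with ratio $\kappa$. This is more restrictive than a bound on the pointwise ratio. Hard thresholding succeeds when $t\gtrsim\kappa^2$ \citep{JTK}, and other thresholding rules or adaptive regularization reduce this to $t\gtrsim\kappa$ \citep{LB,AS}. These works also control the objective value, which we do not consider. For small $t$, the analysis of Orthogonal Matching Pursuit with Replacement by \citet{AS} gives recovery for $\kappa<2\sqrt{t-1}$. This equals $2$ at $t=2$ and $3.46$ at $t=4$, whereas $\mu^\star(2)\approx5.83$ and $\mu^\star(4)\approx13.93$. On the negative side, \citet{LMW} show under a Small-Set Expansion hypothesis that the best $s$-sparse objective value cannot be matched in polynomial time with sparsity $O(s\kappa^{1-\gamma})$ for any $\gamma>0$. Their result identifies an exponent rather than a threshold.

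Several known ideas enter our proofs. Decreasing an $\ell_1$-penalty geometrically while keeping the iterates sparse is the homotopy strategy of \citet{XZ} and \citet{WLZ}. Bounds on the support of LASSO solutions through sparse eigenvalues appear in \citet{ZH} and \citet{FTZ}. Proposition~\ref{pro:angle} is the Kantorovich inequality in angular form. Proposition~\ref{pro:holder} is a version of the quasisymmetry of $\delta$-monotone maps \citep{KM,Kov}. Hiding a random set in a symmetric function, by means of a slowly varying cutoff, is familiar from submodular maximization \citep{FMV,Von}. Our analysis of GraSP follows the usual three steps for CoSaMP, and refines the golden-ratio bound for hard thresholding \citep{SL,ZL}.

\section{Problem Formulation and the Tilted GraSP Algorithm}\label{sec:alg}
We wish to approximate a minimizer of $f:\R^p\to\R$ subject to $\norm{\x}_0\le s$. As in \citet{BRB}, the guarantees hold for every $s$-sparse target $\xs$, and are informative when $\nabla f(\xs)$ is small. Throughout, $1\le s<k\le p$ are integers, $t=k/s$, and $\mu\ge1$ bounds the SRH or SRL constant of order $k$. Define $\theta,\theta_0\in[0,\pi/2)$ by
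\[
\delta:=\sin\theta=\frac{\mu-1}{\mu+1},\qquad c:=\cos\theta=\frac{2\sqrt\mu}{\mu+1},\qquad\cos\theta_0=\sqrt{s/k}.
\]
Since $\mu^\star(t)=(1+\sin\theta_0)/(1-\sin\theta_0)$, we have $\mu<\mu^\star(t)$ if and only if $\theta<\theta_0$. In that case we set
\[
\tau=\tfrac12\sin\theta_0\sin(\theta_0-\theta)\in(0,\tfrac12),\qquad\rho=1-\frac{\tau}{(1+\tau)(1+\mu)}.
\]

\subsection{Algorithm Description}
GraSP starts from $\xh=\vc 0$. In each iteration it computes $\vc z=\nabla f(\xh)$, forms $\st Z=\supp(\vc z_{2s})$ and $\cT=\st Z\cup\supp(\xh)$, finds the minimizer $\vc b$ of $f$ on $\R^{\cT}$, and replaces $\xh$ by $\vc b_s$.

Algorithm~\ref{alg} also uses one gradient and one convex minimization over a small support per iteration. It selects coordinates by a threshold $\lambda$, and it removes them through an $\ell_1$-penalty. The inner problem is tilted by a linear term, so that it corrects only a fraction $c^2$ of the current residual $\vc v$. This limits the change of the gradient outside $\cT$, and it requires no step size. The algorithm needs neither $\epsilon$ nor the size of $\nabla f(\xs)$.

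\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$f(\cdot)$, $s$, $k$, and $\mu<\mu^\star(k/s)$}
\Output{$\xh=\x_s$}
{\bf initialize:} $\x=\vc 0$ and $R=\norm{\nabla f(\vc 0)}_{(k)}$; stop if $R=0$\;
\Repeat{the iteration budget is spent}{
{\bf compute gradient and threshold:} $\vc z=\nabla f(\x)$, $\lambda=R/(\tau\sqrt k)$\;
{\bf merge supports:} $\cT=\{j:|z_j|\ge\lambda\}\cup\supp(\x)$\;
{\bf compute residual:} $\vc v=$ the shortest vector in $\vc z+\lambda\,\partial\norm{\x}_1$\;
{\bf test:} stop if $|\cT|>k$ or $\norm{\vc v}>R$\;
{\bf minimize over support:} find $\vc b\in\R^{\cT}$ at which the restriction of $f(\cdot)+\lambda\norm{\cdot}_1-\delta^2\langle\vc v,\cdot\rangle$ to $\R^{\cT}$ has a subgradient of norm at most $cR/(1+\mu)$\;
{\bf update:} $\x=\vc b$, $R=\rho R$\;
}
\caption{Tilted GraSP}\label{alg}
\end{algorithm}

We write $\x^{(i)}$ for the value of $\x$ after $i$ iterations, and $\xh^{(i)}$ for its best $s$-term approximation. If the algorithm stops, these sequences are continued as constants.

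\subsection{Sparse Reconstruction Conditions}
We recall the two conditions of \citet{BRB}. Call $\bD\ne\vc 0$ \emph{admissible} at $\x$ if $|\supp(\x)\cup\supp(\bD)|\le k$.

\begin{dfn}[SRH]
For $f\in C^2$ and $k$-sparse $\x$, let $A_k(\x)$ and $B_k(\x)$ be the supremum and the infimum of $\bD^{\mathrm T}\vc H_f(\x)\bD/\norm{\bD}^2$ over admissible $\bD$. We say that $f$ has $(k,\mu,\epsilon)$-SRH if $B_k(\x)\ge\epsilon>0$ and $A_k(\x)\le\mu B_k(\x)$ for all $k$-sparse $\x$.
\end{dfn}

\begin{dfn}[SRL]
Suppose that a vector $\nabla f(\x)\in\R^p$, such as a restricted subgradient, is assigned to each $k$-sparse $\x$. Put
\[
\mathrm B_f(\x+\bD\,\|\,\x)=f(\x+\bD)-f(\x)-\langle\nabla f(\x),\bD\rangle,
\]
and let $\alpha_k(\x)$ and $\beta_k(\x)$ be the supremum and the infimum of $\mathrm B_f(\x+\bD\,\|\,\x)/\norm{\bD}^2$ over admissible $\bD$. We say that $f$ has $(k,\mu,\epsilon)$-SRL if $\beta_k(\x)\ge\epsilon>0$ and $\alpha_k(\x)\le\mu\beta_k(\x)$ for all $k$-sparse $\x$.
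\end{dfn}

\subsection{Main Theorems}
\begin{thm}\label{thm:upper}
Suppose that $f$ has $(k,\mu,\epsilon)$-SRH or $(k,\mu,\epsilon)$-SRL with $\mu<\mu^\star(k/s)$. Then for every $s$-sparse $\xs$ and every $i\ge0$, the $s$-sparse estimates of Tilted GraSP satisfy
\[
\|\xh^{(i)}-\xs\|\le C\rho^{i/\mu}\norm{\xs}+\frac{74}{\tau\epsilon}\norm{\nabla f(\xs)}_{(k)},
\]
where $C$, like $\rho$ and $\tau$, depends only on $\mu$ and $k/s$.
\end{thm}

For $k=4s$ the hypothesis is $\mu<7+4\sqrt3$. Since $\norm{\cdot}_{(4s)}\le\sqrt{4/3}\norm{\cdot}_{(3s)}$, the error term has the same form as in \eqref{eq:old}.

\begin{rem}
If $f$ has SRH and also $A_k(\x)\le L$ for all $k$-sparse $\x$, then gradients alone suffice. Apply proximal gradient steps of size $1/L$ to the inner problem, starting at $\x$, where it has the subgradient $c^2\vc v$. If $\vc w$ is a subgradient at the current point and the step is $-\vc u/L$, monotonicity of $\partial\norm{\cdot}_1$ gives $\langle\vc u-\vc w,\vc u\rangle\le0$, so $\norm{\vc u}\le\norm{\vc w}$. The new point has the subgradient $(\vc I-\overline{\vc H}/L)\vc u$, where $\overline{\vc H}$ is the restricted Hessian averaged along the step. Hence $\lceil(L/\epsilon)\log(2\sqrt\mu)\rceil$ steps reach the required tolerance.
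\end{rem}

For the converse we allow two kinds of \emph{queries}. A point query $\x\in\R^p$, sparse or not, returns the value and all partial derivatives of $f$ at $\x$. A subspace query $\cK$, with $|\cK|=k$, returns the same information at every point of $\R^{\cK}$. Computation between queries is unlimited. An iteration of Tilted GraSP, or of GraSP when $k=4s$, costs at most two queries.

\begin{thm}\label{thm:lower}
Let $t\ge4/3$ and $\mu>\mu^\star(t)$. There are $\epsilon,\vartheta>0$, depending only on $t$ and $\mu$, with the following property. For all positive integers $s$, $k=ts$, and $p\ge k$ there are functions $f_{\cS}\in C^\infty(\R^p)$, indexed by the $s$-element sets $\cS\subseteq[p]$, such that
\[
\nabla f_{\cS}(\vc 1_{\cS})=\vc 0\qquad\text{and}\qquad\epsilon\le B_k(\x)\le A_k(\x)\le\mu\epsilon\quad\text{for all $k$-sparse }\x .
\]
If $\cS$ is uniformly random, the output $\xh\in\R^p$ of any randomized algorithm that makes at most $N$ queries to $f_{\cS}$ satisfies
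\[
\Pr\Big\{\norm{\xh-\vc 1_{\cS}}\le\tfrac12\norm{\vc 1_{\cS}}\Big\}\le(N+1)\left(\frac{ek}{\vartheta p}\right)^{\vartheta s}.
\]
\end{thm}

\begin{rem}
When $\nabla f(\xs)=\vc 0$, relative error $1/2$ therefore takes a bounded number of queries below $\mu^\star(t)$, and $(p/s)^{\Omega(s)}$ queries above it, once $p/s$ exceeds a constant. The functions $f_{\cS}$ have uniform curvature bounds, so assuming such bounds on the $k$-sparse subspaces does not move the threshold. For $t\ge2$, strict convexity on these subspaces makes $\vc 1_{\cS}$ the unique $s$-sparse minimizer of $f_{\cS}$.
\end{rem}

The last theorem concerns the original algorithm.

\begin{thm}\label{thm:grasp}
Suppose that $f$ has $(4s,\mu,\epsilon)$-SRH or $(4s,\mu,\epsilon)$-SRL with $\mu\le25/8$. Let
\begin{align*}
q&=\max\Big\{\sqrt2\,\delta\sqrt{1+2.43\tan^2\theta},\ (1.1\delta+0.13)\sqrt{1+2.62\tan^2\theta}\Big\},\\
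D&=\sqrt{2(1+2.62\tan^2\theta)}+\frac{1.62}{1-\delta}.
\end{align*}
Then $q<1$, and for every $s$-sparse $\xs$ the iterates of GraSP satisfy
\[
\|\xh^{(i)}-\xs\|\le q^i\norm{\xs}+\frac{D}{(1-q)\epsilon}\norm{\nabla f(\xs)}_{(4s)}.
\]
\end{thm}

\begin{rem}
For $\mu\le(1+\sqrt3)/2$ we have $q\le0.31$ and $D\le3.38$. Thus \eqref{eq:old} holds, under either condition, with $0.31^i$ in place of $2^{-i}$ and $5.7$ in place of $6+2\sqrt3\approx9.46$. For CoSaMP the theorem gives the condition $\delta_{4s}\le17/33\approx0.515$, a small improvement on $0.5102$.
\end{rem}

\section{Example: Sparse Minimization of $\ell_2$-regularized Logistic Regression}\label{sec:log}
Given samples $(\vc a_i,y_i)\in\R^p\times\{0,1\}$ and $\eta>0$, consider
\[
f(\x)=\frac1n\sum_{i=1}^n\Big(\log\big(1+e^{\langle\vc a_i,\x\rangle}\big)-y_i\langle\vc a_i,\x\rangle\Big)+\frac\eta2\norm{\x}^2 .
\]
Let $L_k$ be the maximum of $\frac1n\sum_i\langle\vc a_i,\bD\rangle^2$ over $k$-sparse unit vectors $\bD$. The second derivative of $\log(1+e^u)$ lies in $[0,1/4]$. Hence, as observed by \citet{BRB}, $f$ has $(k,\mu,\eta)$-SRH with $\mu=1+L_k/(4\eta)$.

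With this estimate, \eqref{eq:old} requires $\eta$ to be at least about $0.683L_{4s}$. Theorem~\ref{thm:grasp} covers the same algorithm for $\eta\ge0.118L_{4s}$. Theorem~\ref{thm:upper} applies for $\eta>L_{4s}/(24+16\sqrt3)\approx0.0193L_{4s}$, which is about $35$ times less regularization. Since $\mu^\star(t)-1>4(t-1)$, it also applies at any order $k=ts$ for which $\eta\ge L_k/(16(t-1))$.

\section{Discussion and Conclusion}\label{sec:end}
For $t\ge4/3$, the constant $\mu^\star(t)$ separates the costs whose sparse optimum can be located with a dimension-free number of queries from those that may need exponentially many. The constant that limits $\ell_1$-minimization in linear models thus limits every black-box method for general costs, and it can be approached under the pointwise SRH and SRL conditions.

Some questions remain. We do not treat $\mu=\mu^\star(t)$, and for $1<t<4/3$ we prove only sufficiency. The constants in Theorem~\ref{thm:upper} are not optimized, and they deteriorate near the threshold. Theorem~\ref{thm:lower} concerns black-box costs that are only required to be convex on sparse subspaces. It makes no claim about globally convex costs or explicitly given least-squares problems. Finally, the best constant for unmodified GraSP is only located between $25/8$ and $7+4\sqrt3$.

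\appendix
\section{Consequences of SRH and SRL}\label{app:geom}
In this appendix $f$ has $(k,\mu,\epsilon)$-SRH or $(k,\mu,\epsilon)$-SRL, and $|\cK|\le k$. Proposition~\ref{pro:smooth} lets us treat both conditions at once. Proposition~\ref{pro:angle} is the basis of both iteration analyses. Proposition~\ref{pro:holder} converts decay of the gradient into decay of the error without an upper bound on the curvature.

\begin{pro}\label{pro:smooth}
The restriction of $f$ to $\R^{\cK}$ is convex and $C^1$, with gradient $\nabla f(\cdot)|_{\cK}$. Together with its gradient, it is a pointwise limit of $C^2$ functions on $\R^{\cK}$ whose Hessians have, at every point, eigenvalues at least $\epsilon$ and condition number at most $\mu$.
\end{pro}
\begin{proof}
Under SRH there is nothing to prove. Under SRL, the bounds $0\le\mathrm B_f(\x+\bD\,\|\,\x)\le\alpha_k(\x)\norm{\bD}^2$ show that the restriction is convex and differentiable with the stated gradient, hence $C^1$. For $\x,\bD,\bD'\in\R^{\cK}$ with $\norm{\bD}=\norm{\bD'}$ we have
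\[
\epsilon\norm{\bD}^2\le\mathrm B_f(\x+\bD\,\|\,\x)\le\mu\,\mathrm B_f(\x+\bD'\,\|\,\x).
\]
These inequalities are preserved by convolution on $\R^{\cK}$ with a smooth, compactly supported probability density. Letting $\bD,\bD'\to\vc 0$ gives the Hessian bounds for the convolution. Shrinking the support of the density gives the approximation.
\end{proof}

\begin{pro}\label{pro:angle}
For distinct $\x,\vc y\in\R^{\cK}$, let $\vc h=\x-\vc y$ and $\vc g=(\nabla f(\x)-\nabla f(\vc y))|_{\cK}$. Then
\[
\langle\vc g,\vc h\rangle\ge\epsilon\norm{\vc h}^2\qquad\text{and}\qquad\angle(\vc g,\vc h)\le\theta .
\]
\end{pro}
\begin{proof}
By Proposition~\ref{pro:smooth} we may assume that the restriction is $C^2$ with the stated Hessian bounds. Then $\vc g=\overline{\vc H}\vc h$, where $\overline{\vc H}$ is the restricted Hessian averaged along the segment. Its spectrum lies in $[\beta,\mu\beta]$, where $\beta\ge\epsilon$ is the average of the smallest eigenvalue. This gives the first claim. Since $(\overline{\vc H}-\beta\vc I)(\mu\beta\vc I-\overline{\vc H})\succeq0$,
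\[
(1+\mu)\beta\langle\vc g,\vc h\rangle\ge\norm{\vc g}^2+\mu\beta^2\norm{\vc h}^2\ge2\sqrt\mu\,\beta\norm{\vc g}\norm{\vc h},
\]
which is the second.
\end{proof}

\begin{pro}\label{pro:holder}
Let $|\cK|\ge2$, let $\xs,\x,\vc y\in\R^{\cK}$, and put $\vc g(\cdot)=(\nabla f(\cdot)-\nabla f(\xs))|_{\cK}$. If $\norm{\vc g(\x)}\le\Lambda\norm{\vc g(\vc y)}$ with $\Lambda>0$, then
\[
\norm{\x-\xs}\le C_\mu\max\{\Lambda^{1/\mu},\Lambda^\mu\}\norm{\vc y-\xs},
\]
where $C_\mu$ depends only on $\mu$.
\end{pro}
\begin{proof}
Let $r_x=\norm{\x-\xs}$ and $r_y=\norm{\vc y-\xs}$. As $\vc g$ vanishes only at $\xs$, we may assume $r_x,r_y>0$ and $\Lambda=\norm{\vc g(\x)}/\norm{\vc g(\vc y)}$. By Proposition~\ref{pro:smooth} it again suffices to treat the $C^2$ case. Consider $\Phi(\vc u)=\mathrm B_f(\xs+\vc u\,\|\,\xs)$ on a two-dimensional subspace of $\R^{\cK}$ containing $\x-\xs$ and $\vc y-\xs$, with polar coordinates $(r,\phi)$.

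The Hessian of $\Phi$ has condition number at most $\mu$. The proof of Proposition~\ref{pro:angle} gives $\angle(\nabla\Phi(\vc u),\vc u)\le\theta$, that is, $|\Phi_\phi|\le r\Phi_r\tan\theta$. Hence $\Phi$ is nondecreasing along rays and along the spirals $u\mapsto(re^{u\tan\theta},\phi\pm u)$. With $Q=e^{\pi\tan\theta}$ it follows that
\begin{equation}\label{eq:round}
\Phi(\vc u)\le\Phi(\vc u')\qquad\text{whenever }\norm{\vc u'}\ge Q\norm{\vc u}.
\end{equation}

Let $\overline\Phi(r)$ be the mean of $\Phi$ on the circle of radius $r$, and let $M=\overline\Phi{}'>0$. The radial and tangential second derivatives of $\Phi$ are $\Phi_{rr}$ and $\Phi_r/r+\Phi_{\phi\phi}/r^2$. Their means are $M'(r)$ and $M(r)/r$, so $1/\mu\le rM'(r)/M(r)\le\mu$. Integration gives, for all $r,z>0$,
\begin{equation}\label{eq:growth}
M(zr)\ge\min\{z^\mu,z^{1/\mu}\}M(r),\qquad\frac{rM(r)}{1+\mu}\le\overline\Phi(r)\le rM(r).
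\end{equation}
Convexity, Proposition~\ref{pro:angle}, \eqref{eq:round}, and \eqref{eq:growth} now yield
\begin{gather*}
r_x\norm{\vc g(\x)}\ge\Phi(\x-\xs)\ge\overline\Phi(r_x/Q)\ge\frac{r_xM(r_x/Q)}{Q(1+\mu)},\\
c\,r_y\norm{\vc g(\vc y)}\le\langle\vc g(\vc y),\vc y-\xs\rangle\le\Phi\big(2(\vc y-\xs)\big)\le\overline\Phi(2Qr_y)\le2Qr_yM(2Qr_y).
\end{gather*}
Thus $M(r_x/Q)\le\Lambda_1M(2Qr_y)$ with $\Lambda_1=2Q^2(1+\mu)\Lambda/c$. By \eqref{eq:growth}, $r_x\le2Q^2\max\{\Lambda_1^{1/\mu},\Lambda_1^\mu\}\,r_y$.
\end{proof}

\section{Iteration Analysis for Tilted GraSP}\label{app:tilt}
Assume the hypotheses of Theorem~\ref{thm:upper}. Fix $\cS\supseteq\supp(\xs)$ with $|\cS|=s$, and put $\sigma=\norm{\nabla f(\xs)}_{(k)}$. For a $k$-sparse $\x$ and $R>0$, let $\lambda,\vc z,\cT,\vc v$ be as in Algorithm~\ref{alg}. The residual is computed coordinate by coordinate. It is supported in $\cT$, and $\vc v=\vc z+\lambda\bxi$ for some $\bxi\in\partial\norm{\x}_1$ with $|\xi_j|=1$ on $\cT$.

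Lemma~\ref{lem:sat}, which is where the threshold enters, shows that a small residual is incompatible with many active coordinates. Lemma~\ref{lem:step} controls a single step. Together they give the invariant in Lemma~\ref{lem:inv}.

\begin{lem}\label{lem:sat}
Let $\cK\supseteq\cS\cup\supp(\x)$ with $|\cK|=k$. If $\widetilde\bxi\in\partial\norm{\x}_1$ has $|\widetilde\xi_j|=1$ on $\cK\setminus\cS$, then $\|(\vc z+\lambda\widetilde\bxi)|_{\cK}\|\ge2R-\sigma$.
\end{lem}
\begin{proof}
Put $\vc h=\x-\xs$, $\vc g=(\vc z-\nabla f(\xs))|_{\cK}$, and $\vc u=-\lambda\widetilde\bxi|_{\cK}$. For $j\notin\cS$ we have $u_jh_j=-\lambda|x_j|\le0$. Also $\norm{\vc u|_{\cS}}^2\le\lambda^2s$ and $\|\vc u|_{\cK\setminus\cS}\|^2=\lambda^2(k-s)$. Therefore
\[
\langle\vc u,\vc h\rangle\le\norm{\vc u|_{\cS}}\norm{\vc h}\le\sqrt{s/k}\,\norm{\vc u}\norm{\vc h}.
\]
If $\vc h\ne\vc 0$, this says $\angle(\vc u,\vc h)\ge\theta_0$, and Proposition~\ref{pro:angle} gives $\angle(\vc u,\vc g)\ge\theta_0-\theta$. If $\vc h=\vc 0$, then $\vc g=\vc 0$. In both cases
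\[
\norm{\vc g-\vc u}\ge\norm{\vc u}\sin(\theta_0-\theta)\ge\lambda\sqrt{k-s}\,\sin(\theta_0-\theta)=2R .
\]
The claim follows from $\norm{\nabla f(\xs)|_{\cK}}\le\sigma$.
\end{proof}

When the test in Algorithm~\ref{alg} is passed, the inner problem is strongly convex, so $\vc b$ exists. Write $\vc z'=\nabla f(\vc b)$. There are $\bxi'\in\partial\norm{\vc b}_1$ and $\vc e\in\R^{\cT}$ with
\begin{equation}\label{eq:kkt}
(\vc z'+\lambda\bxi')|_{\cT}=\delta^2\vc v+\vc e,\qquad\norm{\vc e}\le\frac{cR}{1+\mu}.
\end{equation}

\begin{lem}\label{lem:step}
If the test is passed, then $\epsilon\norm{\vc b-\x}\le5R/(1+\mu)$. Moreover, for every $\st V\subseteq\cT^c$ with $|\cT\cup\st V|\le k$,
\[
\norm{(\vc z'-\vc z)|_{\st V}}\le\tan\theta\,\|c^2\vc v-\vc e\|\le\tfrac58R .
\]
\end{lem}
\begin{proof}
We have $\|c^2\vc v-\vc e\|\le(c^2+c/(1+\mu))R\le5R/(1+\mu)$. Since $1/(1+\mu)=(1-\delta)/2$, we also have
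\[
\tan\theta\,\|c^2\vc v-\vc e\|\le\big(\delta c+\delta(1-\delta)/2\big)R\le\tfrac58R .
\]
The remaining claims are trivial if $\vc b=\x$. Otherwise subtract $(\vc z+\lambda\bxi)|_{\cT}=\vc v$ from \eqref{eq:kkt} and use $\langle\bxi'-\bxi,\vc b-\x\rangle\ge0$ to get
\[
\langle\vc z'-\vc z,\vc b-\x\rangle\le\|c^2\vc v-\vc e\|\norm{\vc b-\x}.
\]
Apply Proposition~\ref{pro:angle} on $\cK=\cT\cup\st V$. Its first part bounds $\norm{\vc b-\x}$. By its second part, the component of $(\vc z'-\vc z)|_{\cK}$ orthogonal to $\vc b-\x$ has norm at most $\tan\theta\,\|c^2\vc v-\vc e\|$. This component agrees with $\vc z'-\vc z$ on $\st V$, because $\vc b-\x$ vanishes there.
\end{proof}

Call the pair $(\x,R)$ \emph{regular} if $|\supp(\x)\cup\cS|\le k$ and $\norm{\vc v}_{(k)}\le R$.

\begin{lem}[Iteration Invariant]\label{lem:inv}
If $(\x,R)$ is regular and $R\ge2\sigma$, then the test is passed and $(\vc b,\rho R)$ is regular.
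\end{lem}
\begin{proof}
Suppose that $|\cT\cup\cS|\ge k$. Choose $\cK$ of size $k$ with $\supp(\x)\cup\cS\subseteq\cK\subseteq\cT\cup\cS$. Lemma~\ref{lem:sat} with $\widetilde\bxi=\bxi$ gives $\norm{\vc v|_{\cK}}\ge3R/2$, contrary to regularity. Hence $|\cT\cup\cS|<k$ and $\norm{\vc v}=\norm{\vc v}_{(k)}\le R$, so the test is passed.

Let $\st V=\{j\notin\cT:|z'_j|\ge\lambda\}$. Since $|z_j|<\lambda$ outside $\cT$,
\begin{equation}\label{eq:cross}
|z_j-\lambda\operatorname{sign}z'_j|+|z'_j-\lambda\operatorname{sign}z'_j|=|z'_j-z_j|\qquad(j\in\st V).
\end{equation}
Suppose that $|\cT\cup\cS\cup\st V|\ge k$. Choose $\st V'\subseteq\st V\setminus\cS$ so that $\cK=\cT\cup\cS\cup\st V'$ has size $k$. Define $\widetilde\xi_j=-\operatorname{sign}z'_j$ on $\st V'$, where $x_j=0$, and $\widetilde\xi_j=\xi_j$ elsewhere. Lemmas~\ref{lem:sat} and~\ref{lem:step} and \eqref{eq:cross} give
\[
\tfrac94R^2\le\|(\vc z+\lambda\widetilde\bxi)|_{\cK}\|^2\le\norm{\vc v}^2+\norm{(\vc z'-\vc z)|_{\st V'}}^2\le\big(1+\tfrac{25}{64}\big)R^2,
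\]
which is false. Hence $|\cT\cup\cS\cup\st V|<k$, and in particular $|\supp(\vc b)\cup\cS|<k$.

Outside $\cT$ we are free to choose $\xi'_j\in[-1,1]$ to minimize $|z'_j+\lambda\xi'_j|$. The minimum is zero for $j\notin\st V$, and at most $|z'_j-z_j|$ for $j\in\st V$ by \eqref{eq:cross}. By \eqref{eq:kkt} and Lemma~\ref{lem:step},
\[
\norm{\vc z'+\lambda\bxi'}^2\le\|\delta^2\vc v+\vc e\|^2+\tan^2\theta\,\|c^2\vc v-\vc e\|^2=\delta^2\norm{\vc v}^2+\frac{\norm{\vc e}^2}{c^2}.
\]
Thus $\norm{\vc z'+\lambda\bxi'}\le(\delta+1/(1+\mu))R=\mu R/(1+\mu)$, and
\[
\norm{\vc z'+\rho\lambda\bxi'}_{(k)}\le\frac{\mu R}{1+\mu}+(1-\rho)\lambda\sqrt k=\Big(\frac{\mu}{1+\mu}+\frac{1-\rho}{\tau}\Big)R=\rho R .
\]
Each entry of the residual of $(\vc b,\rho R)$ is no larger in magnitude than the corresponding entry of $\vc z'+\rho\lambda\bxi'$. So this pair is regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
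Let $R_i=\rho^i\norm{\nabla f(\vc 0)}_{(k)}$. If $R_0=0$, Proposition~\ref{pro:angle} gives $\norm{\xs}\le\sigma/\epsilon$ and we are done. Otherwise let $n\le\infty$ be the first index with $R_n<4\sigma$. The pair $(\vc 0,R_0)$ is regular. By Lemma~\ref{lem:inv}, for every finite $i\le n$ the algorithm performs $i$ iterations and $(\x^{(i)},R_i)$ is regular. For such $i$ choose $\cK\supseteq\supp(\x^{(i)})\cup\cS$ of size $k$, and let $\vc g$ be as in Proposition~\ref{pro:holder}. From $\vc z=\vc v-\lambda\bxi$ we get
\begin{equation}\label{eq:gi}
\|\vc g(\x^{(i)})\|\le(1+1/\tau)R_i+\sigma .
\end{equation}

First let $i<n$. Then $\sigma\le R_i/4$, so $\|\vc g(\x^{(i)})\|\le2R_i/\tau$. The vector $\vc d=\nabla f(\vc 0)-\nabla f(\xs)$ has $\norm{\vc d}_{(k)}\ge3R_0/4$, and in particular $\xs\ne\vc 0$. Let $\cK_0$ be the union of $\cS$ and the positions of the $k-s$ largest entries of $\vc d$. Proposition~\ref{pro:angle}, applied to $\vc 0$ and $\xs$ on $\cK_0$, gives
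\[
\norm{\vc g(\vc 0)}\ge\norm{\vc d|_{\cS}}\ge c\norm{\vc d|_{\cK_0}}\ge c\sqrt{\tfrac{k-s}{k}}\,\norm{\vc d}_{(k)}\ge\tfrac34R_0\,c\sin\theta_0 .
\]
Hence $\|\vc g(\x^{(i)})\|\le\Lambda_0\rho^i\norm{\vc g(\vc 0)}$ with $\Lambda_0=8/(3\tau c\sin\theta_0)\ge1$. By Proposition~\ref{pro:holder},
\[
\|\x^{(i)}-\xs\|\le C_\mu\Lambda_0^\mu\,\rho^{i/\mu}\norm{\xs}.
\]

Now let $i\ge n$. By \eqref{eq:gi} and Proposition~\ref{pro:angle}, $\epsilon\|\x^{(n)}-\xs\|\le(5+4/\tau)\sigma\le7\sigma/\tau$. Every later step that is taken has passed the test, so Lemma~\ref{lem:step} gives
\[
\epsilon\|\x^{(i)}-\x^{(n)}\|\le\frac{5R_n}{(1+\mu)(1-\rho)}=\frac{5(1+\tau)}{\tau}R_n\le\frac{30\sigma}{\tau}.
\]
Thus $\|\x^{(i)}-\xs\|\le37\sigma/(\tau\epsilon)$.

Finally, $\norm{\x_s-\xs}\le2\norm{\x-\xs}$ for every $\x$, because $\xs$ is $s$-sparse. The theorem follows with $C=2C_\mu\Lambda_0^\mu$.
\end{proof}

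\section{Construction of Hard Cost Functions}\label{app:lower}
We begin with a separable function $f_0$ whose curvature is large on positive coordinates and small on negative ones. Minimizing over one auxiliary variable plants a stationary point at $\vc 1_{\cS}$ without enlarging the range of restricted curvatures (Lemma~\ref{lem:plant}). The resulting change is controlled by $\x|_{\cS}$ (Lemma~\ref{lem:size}). It can therefore be switched off, at a small cost in curvature, wherever $\x$ meets few coordinates of $\cS$ (Lemma~\ref{lem:glue}).

\paragraph{Parameters.} All choices in this paragraph depend only on $t$ and $\mu$. For $0<\gamma<1/(t-1)$ let
\[
m_0=\frac{\gamma(1-(t-1)\gamma)}{1+(t-1)\gamma^2},\qquad\text{so that}\qquad\frac{1+m_0}{m_0}=\frac{1+\gamma}{\gamma(1-(t-1)\gamma)}.
\]
At $\gamma=\sqrt{t/(t-1)}-1$ the last ratio equals $\mu^\star(t)$, and this value of $\gamma$ is at most $1$ because $t\ge4/3$. Decreasing it slightly, we fix $\gamma\in(0,1)$ with $m_0>0$ and $1+m_0<\mu m_0$. Put $C_0=1+3\sqrt t/(1-\gamma^2)$, and fix $\eta\in(0,1]$ so small that
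\begin{equation}\label{eq:eps}
\epsilon:=m_0-15C_0\eta\qquad\text{satisfies}\qquad1+m_0+15C_0\eta\le\mu\epsilon .
\end{equation}

Choose $a\in(0,1/2)$ and a smooth $\chi:\R\to[0,1]$ with
\[
\chi=0\text{ on }(-\infty,a],\qquad\chi=1\text{ on }[\tfrac12,\infty),\qquad|u\chi'(u)|\le\eta,\qquad|u^2\chi''(u)|\le\eta .
\]
A fixed smooth step function of $1+\log(2u)/L$, with $L$ large, has these properties. Let $P(u)=\int_0^u\chi(1/|y|)\,\mathrm dy$. This function is smooth and odd, and
\[
P(u)=u\ \text{ for }|u|\le2,\qquad0\le P'\le1,\qquad|P(u)|\le\min\{|u|,1/a\},\qquad|uP''(u)|\le\eta .
\]

For $w\in(0,a]$ take a smooth $\varphi$ with $\varphi=0$ on $(-\infty,0]$, $0\le\varphi''\le1$, and $\varphi''=1$ on $[w,\infty)$. Then $(u-w)_+\le\varphi'(u)\le u_+$. Let $\nu^\star$ be the minimizer on $[0,1]$ of
\begin{equation}\label{eq:nustar}
\tfrac12(1-\nu)^2+(t-1)\varphi(\gamma\nu)-w\sqrt{\nu(1-\nu)},
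\end{equation}
and set $\ell=\varphi'(\gamma\nu^\star)$ and $m=\ell-1+\nu^\star$. As $w\to0$, the function \eqref{eq:nustar} converges uniformly to $\frac12(1-\nu)^2+\frac12(t-1)\gamma^2\nu^2$. Hence $\nu^\star\to1/(1+(t-1)\gamma^2)$ and $m\to m_0$. Fix $w$ so that $|m-m_0|\le C_0\eta$.

\paragraph{The planted function.} For $|\cS|=s$, $\x\in\R^p$, and $\nu\in[0,1]$, define
\[
F(\x,\nu)=\frac12\sum_{i\in\cS}(x_i-\nu)^2+\sum_{i\notin\cS}\big[\varphi(x_i+\gamma\nu)-\varphi(\gamma\nu)\big]+(k-s)\varphi(\gamma\nu)-ws\sqrt{\nu(1-\nu)} .
\]
Let $\psi(\x)=\min_{\nu\in[0,1]}F(\x,\nu)$, $\psi_0(\x)=\sum_i\varphi(x_i)$, and $E=\psi-\psi_0$. Below, $\cK$ is any set of $k$ indices, which need not contain $\cS$.

\begin{lem}\label{lem:plant}
There is $r_0\in(0,\sqrt{a/2}\,]$ such that on the open set $\st U=\{\x:\norm{\x-\x_k}_1<r_0\}$ the minimizer $\nu(\x)$ is unique, $\psi$ is smooth, and $\nabla\psi(\x)=\nabla_{\x}F(\x,\nu(\x))$. The Hessian of the restriction of $\psi$ to $\R^{\cK}$ lies between $0$ and $\vc I$.
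\end{lem}
\begin{proof}
Let $j=|\cS\setminus\cK|$, so that $|\cK\setminus\cS|=k-s+j$. For $\x\in\R^{\cK}$,
\begin{equation}\label{eq:FK}
F(\x,\nu)=\frac12\sum_{i\in\cS\cap\cK}(x_i-\nu)^2+\sum_{i\in\cK\setminus\cS}\varphi(x_i+\gamma\nu)+j\Big[\frac{\nu^2}2-\varphi(\gamma\nu)\Big]-ws\sqrt{\nu(1-\nu)} .
\end{equation}
Since $\gamma<1$, every term is jointly convex in $(\x,\nu)$. The last term shows that $F_{\nu\nu}\ge2ws$ at all $k$-sparse $\x$.

On $\R^p$, the function $F_{\nu\nu}$ is Lipschitz in $\x$ for the $\ell_1$-norm, with constant $\sup|\varphi'''|$, uniformly in $\nu$. So $F_{\nu\nu}>0$ on $\st U\times(0,1)$ if $r_0$ is small. Also $F_\nu\to-\infty$ as $\nu\to0$, and $F_\nu\to+\infty$ as $\nu\to1$. Hence the minimizer is unique and interior, and the implicit function theorem gives smoothness and the gradient formula.

On $\R^{\cK}$ the function $\psi$ is a partial minimum of a jointly convex function, so it is convex. Its Hessian is $F_{\x\x}-F_{\x\nu}F_{\nu\x}/F_{\nu\nu}\preceq F_{\x\x}\preceq\vc I$.
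\end{proof}

\begin{lem}\label{lem:size}
Let $\x\in\R^{\cK}$ and $r=\norm{\x|_{\cS}}$. Then $|\partial_iE(\x)|\le|x_i|+1$ for $i\in\cS$. If $r^2\ge as$, then $|E(\x)|\le C_0r^2$ and $\norm{\nabla E(\x)|_{\cK}}\le C_0r$.
\end{lem}
\begin{proof}
Write $\nu=\nu(\x)$ and $y=\nu\sqrt s$. For $i\in\cS$ we have $|\partial_iE|=|x_i-\nu-\varphi'(x_i)|\le|x_i|+\nu$. For $i\notin\cS$ we have $|\partial_iE|=|\varphi'(x_i+\gamma\nu)-\varphi'(x_i)|\le\nu$. This gives the first claim, and also $\norm{\nabla E|_{\cK}}\le r+\sqrt t\,y$.

Suppose that $r^2\ge as$, so that $r^2\ge ws$. In \eqref{eq:FK}, $\varphi$ is nondecreasing and $j\varphi(\gamma\nu)\le s\gamma^2\nu^2/2$. Therefore
\[
0\ge F(\x,\nu)-F(\x,0)\ge\frac{1-\gamma^2}{2}\,y^2-yr-\frac{r^2}2 .
\]
Considering $y\le r$ and $y>r$ separately, we obtain $y\le3r/(1-\gamma^2)$, which gives the gradient bound. Moreover, $F(\x,0)-\psi_0(\x)=\sum_{i\in\cS}(x_i^2/2-\varphi(x_i))$ lies in $[0,r^2/2]$. Thus $-yr-r^2/2\le E(\x)\le r^2/2$, and $|E(\x)|\le C_0r^2$.
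\end{proof}

Let $X(\x)=\chi(\norm{\x|_{\cS}}^2/s)$. Let $\Pi:\R^p\to\R^p$ apply $P$ to the coordinates in $\cS$ and leave the others unchanged. It maps $\st U$ and each $\R^{\cK}$ into themselves. On $\st U$ define $W=(XE)\circ\Pi$.

\begin{lem}\label{lem:glue}
The Hessian of the restriction of $\psi_0+W$ to $\R^{\cK}$ has its spectrum in $[-14C_0\eta,\,1+14C_0\eta]$ at every point.
\end{lem}
\begin{proof}
All derivatives in this proof are taken within $\R^{\cK}$. Let $\vc y=\Pi(\x)$ and $r=\norm{\vc y|_{\cS}}$. If $r^2<as$, then $W$ vanishes near $\x$ and the claim is clear. Otherwise the choice of $\chi$ gives
\[
|\partial_iX(\vc y)|\le\frac{2\eta|y_i|}{r^2},\qquad\norm{\nabla X(\vc y)}\le\frac{2\eta}{r},\qquad\norm{\vc H_X(\vc y)}\le\frac{6\eta}{r^2}.
\]
By the product rule and Lemma~\ref{lem:size}, $\norm{\vc H_{XE}(\vc y)-X(\vc y)\vc H_E(\vc y)}\le10C_0\eta$.

Let $\vc J$ be the Jacobian of $\Pi$ at $\x$, a diagonal matrix with entries in $[0,1]$. Then $\vc H_W(\x)-\vc J\vc H_{XE}(\vc y)\vc J$ is diagonal, with entries $P''(x_i)\,\partial_i(XE)(\vc y)$ for $i\in\cS\cap\cK$ and zeros elsewhere. Such an entry vanishes unless $|x_i|\ge2$. In that case its magnitude is at most
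\[
\frac{\eta}{|x_i|}\big(|y_i|+1+2C_0\eta|y_i|\big)\le4C_0\eta .
\]

If $y_i\ne x_i$, then $x_i$ and $y_i$ have the same sign and magnitudes at least $2$, so $\varphi''(y_i)=\varphi''(x_i)$. Thus $\vc H_{\psi_0}(\x)$ and $\vc H_{\psi_0}(\vc y)$ are the same diagonal matrix $\vc D$, with entries in $[0,1]$. Up to an error of norm at most $14C_0\eta$, the Hessian of $\psi_0+W$ at $\x$ therefore equals
\[
\vc D+X(\vc y)\,\vc J\big(\vc H_\psi(\vc y)-\vc D\big)\vc J=\big(\vc I-X(\vc y)\vc J^2\big)\vc D+X(\vc y)\,\vc J\vc H_\psi(\vc y)\vc J .
\]
The first term on the right lies between $0$ and $\vc I-X(\vc y)\vc J^2$. By Lemma~\ref{lem:plant}, the second lies between $0$ and $X(\vc y)\vc J^2$. Their sum lies between $0$ and $\vc I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The $k$-sparse vectors form a closed subset of $\st U$. Choose $\omega\in C^\infty(\R^p)$ that equals $1$ on a neighborhood of this subset and whose closed support lies in $\st U$. Extend $\omega W$ by zero, and put
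\[
f_0(\x)=\psi_0(\x)+\frac m2\norm{\x}^2-\ell\sum_{i=1}^px_i,\qquad f_{\cS}=f_0+\omega W .
\]
The function $f_0$ does not depend on $\cS$.

\emph{Curvature.} Lemma~\ref{lem:glue}, the bound $|m-m_0|\le C_0\eta$, and \eqref{eq:eps} give $\epsilon\le B_k(\x)\le A_k(\x)\le\mu\epsilon$ for $f_{\cS}$ at every $k$-sparse $\x$.

\emph{Stationarity.} Near $\vc 1_{\cS}$ the map $\Pi$ is the identity and $X=\omega=1$. There $f_{\cS}(\x)=\psi(\x)+\frac m2\norm{\x}^2-\ell\sum_ix_i$. The function $F(\vc 1_{\cS},\nu)/s$ equals \eqref{eq:nustar}, so $\nu(\vc 1_{\cS})=\nu^\star$. Hence $\partial_if_{\cS}(\vc 1_{\cS})$ is $1-\nu^\star+m-\ell=0$ for $i\in\cS$, and $\varphi'(\gamma\nu^\star)-\ell=0$ for $i\notin\cS$.

\emph{Hiding.} Put $\vartheta=a^3/2$, and say that $\cK$ \emph{misses} $\cS$ if $|\cK\cap\cS|<\vartheta s$. Suppose that $\cK$ indexes $k$ entries of largest magnitude of some $\x\in\R^p$, and that it misses $\cS$. If $\x\notin\st U$, then $\omega$ vanishes near $\x$. If $\x\in\st U$, then
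\[
\norm{\Pi(\x)|_{\cS}}^2<\vartheta s/a^2+r_0^2\le as,
\]
so $W$ vanishes near $\x$. In both cases $f_{\cS}=f_0$ near $\x$. In particular this holds at every point of $\R^{\cK}$.

Such an $\x$ is also far from $\vc 1_{\cS}$. Since $k\ge s$, we can pair each $i\in\cS\setminus\cK$ with a distinct $j\in\cK\setminus\cS$. Then $(1-x_i)^2+x_j^2\ge(1-x_i)^2+x_i^2\ge1/2$. There are more than $s/2$ pairs, so $\norm{\x-\vc 1_{\cS}}^2>s/4$.

\emph{Counting queries.} Fix the random seed of the algorithm and run it on $f_0$, halting it with an arbitrary output if it attempts more than $N$ queries. To a subspace query associate its index set. To a point query, and to the output, associate a set of $k$ entries of largest magnitude. This gives at most $N+1$ sets, none of which depends on $\cS$. If they all miss $\cS$, then by induction the run on $f_{\cS}$ is identical, and its output has error greater than $\sqrt s/2$.

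We may assume $ek\le\vartheta p$, since the theorem is trivial otherwise. For a fixed $\cK$ and $j=\lceil\vartheta s\rceil$,
\[
\Pr\{|\cK\cap\cS|\ge j\}\le\binom sj\Big(\frac kp\Big)^j\le\Big(\frac{esk}{jp}\Big)^j\le\Big(\frac{ek}{\vartheta p}\Big)^{\vartheta s}.
\]
A union bound and an average over the seed complete the proof.
\end{proof}

\section{Iteration Analysis for GraSP}\label{app:grasp}
Let $k=4s$, and let $\cS$ and $\sigma$ be as in Appendix~\ref{app:tilt}. Consider one iteration of GraSP, with its quantities $\xh,\vc z,\st Z,\cT,\vc b$, and put
\[
\vc h=\xh-\xs,\qquad\st M=\cS\setminus\cT,\qquad\zeta=\norm{\xs|_{\st M}}=\norm{\vc h|_{\st M}},\qquad\Gamma=\delta\norm{\vc h}+\sigma/\epsilon .
\]
The gain comes from the size of $\st M$. Identification is more accurate when $\st M$ is small (Lemma~\ref{lem:id}), and pruning is more accurate when it is large (Lemma~\ref{lem:prune}).

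We use the following consequence of Proposition~\ref{pro:angle}. If $\x,\xs\in\R^{\cK}$ and $|\cK|\le4s$, there is $\alpha\in(0,1/\epsilon]$ with
\begin{equation}\label{eq:lin}
\big\|\x-\xs-\alpha\nabla f(\x)|_{\cK}\big\|\le\delta\norm{\x-\xs}+\sigma/\epsilon .
\end{equation}
Indeed, for $\x\ne\xs$ let $\vc g=(\nabla f(\x)-\nabla f(\xs))|_{\cK}$, and let $\alpha\vc g$ be the projection of $\x-\xs$ onto the line through $\vc g$. Then $\norm{\x-\xs-\alpha\vc g}\le\delta\norm{\x-\xs}$ and $0<\alpha\le\norm{\x-\xs}/\norm{\vc g}\le1/\epsilon$. For $\x=\xs$ take $\alpha=1/\epsilon$.

\begin{lem}\label{lem:id}
We have $\zeta\le\sqrt2\,\Gamma$. If $|\st M|\le s/6$, then also $\zeta\le1.1\,\Gamma+0.13\norm{\vc h}$.
\end{lem}
\begin{proof}
Apply \eqref{eq:lin} to $\xh$ with $\cK=\cT\cup\cS$. Put $\vc u=\alpha\vc z|_{\cK}$ and $\vc r=\vc h-\vc u$. Then $\norm{\vc r}\le\Gamma$ and $\zeta\le\norm{\vc r|_{\st M}}+\norm{\vc u|_{\st M}}$. If $\vc u|_{\st M}=\vc 0$, both claims follow.

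Otherwise $|\st Z|=2s$. The set $\st R=\cS\cup\supp(\xh)$ has at most $2s$ elements, so $|\st Z\setminus\st R|\ge|\st R\setminus\st Z|\ge|\st M|$. Choose $\st J\subseteq\st Z\setminus\st R$ with $|\st J|=|\st M|$. As $\st Z$ holds the largest entries of $\vc z$, we have $\norm{\vc u|_{\st M}}\le\norm{\vc u|_{\st J}}=\norm{\vc r|_{\st J}}$. This proves the first claim.

If $|\st M|\le s/6$, then $\st J'=\st Z\setminus\st J$ has at least $11|\st M|$ elements, so $\norm{\vc u|_{\st M}}\le(\norm{\vc r|_{\st J'}}+\norm{\vc h|_{\st J'}})/\sqrt{11}$. Average the two bounds on $\norm{\vc u|_{\st M}}$ with weights $0.67$ and $0.33$. Since $\st M,\st J,\st J'$ are disjoint, the Cauchy--Schwarz inequality gives
\[
\zeta\le\norm{\vc r|_{\st M}}+0.67\norm{\vc r|_{\st J}}+0.1\norm{\vc r|_{\st J'}}+0.1\norm{\vc h|_{\st J'}}\le1.21\,\Gamma+0.1\big(\sqrt2\norm{\vc h}-\zeta\big).
\]
Solving for $\zeta$ proves the second claim.
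\end{proof}

\begin{lem}\label{lem:prune}
Let $G=2.43$ if $|\st M|>s/6$, and $G=2.62$ otherwise. Then
\[
\norm{\vc b_s-\xs}\le\sqrt{1+G\tan^2\theta}\;\zeta+\frac{1.62\,\sigma}{(1-\delta)\epsilon}.
\]
\end{lem}
\begin{proof}
Put $\vc d=\vc b-\xs$. Since $\nabla f(\vc b)|_{\cT}=\vc 0$, inequality \eqref{eq:lin} for $\vc b$ on $\cT\cup\cS$ gives
\[
\norm{\vc d|_{\cT}}\le\delta\sqrt{\norm{\vc d|_{\cT}}^2+\zeta^2}+\sigma/\epsilon .
\]
The function $u\mapsto u-\delta\sqrt{u^2+\zeta^2}$ vanishes at $u=\zeta\tan\theta$ and has slope at least $1-\delta$. Hence
\[
\norm{\vc d|_{\cT}}\le\zeta\tan\theta+\frac{\sigma}{(1-\delta)\epsilon}.
\]
As $\sqrt G\le1.62$, by the triangle inequality it suffices to prove
\begin{equation}\label{eq:prune}
\norm{\vc b_s-\xs}^2\le\zeta^2+G\norm{\vc d|_{\cT}}^2 .
\end{equation}

This is clear if $\vc b_s=\vc b$. Otherwise $\st A=\supp(\vc b_s)$ is a subset of $\cT$ of size $s$. Let $\st D=(\cS\cap\cT)\setminus\st A$ and $\st F=\st A\setminus\cS$. Then $|\st F|=|\st M|+|\st D|\le s$, so $|\st D|\le\beta|\st F|$ with $\beta=1-|\st M|/s$. Entries of $\vc b$ on $\st D$ are no larger in magnitude than those on $\st F$, and $\vc b|_{\st F}=\vc d|_{\st F}$. Therefore $\norm{\xs|_{\st D}}\le\norm{\vc d|_{\st D}}+\sqrt\beta\norm{\vc d|_{\st F}}$, and
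\[
\norm{\vc b_s-\xs}^2\le\zeta^2+\norm{\vc d|_{\st A\cap\cS}}^2+\norm{\vc d|_{\st F}}^2+\big(\norm{\vc d|_{\st D}}+\sqrt\beta\norm{\vc d|_{\st F}}\big)^2 .
\]
The quadratic form $v^2+(u+\sqrt\beta\,v)^2$ has largest eigenvalue $(2+\beta+\sqrt{\beta^2+4\beta})/2$. This is less than $2.62$ for $\beta\le1$, and less than $2.43$ for $\beta\le5/6$. This proves \eqref{eq:prune}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grasp}]
Combine Lemma~\ref{lem:prune} with the first bound of Lemma~\ref{lem:id} if $|\st M|>s/6$, and with the second bound otherwise. In both cases
\[
\norm{\vc b_s-\xs}\le q\norm{\xh-\xs}+D\sigma/\epsilon .
\]
The number $q$ increases with $\mu$. At $\mu=25/8$ we have $\delta=17/33$ and $\tan^2\theta=289/800$, and the squares of the two terms defining $q$ are less than $0.997$ and $0.945$. So $q<1$, and iterating the inequality from $\xh^{(0)}=\vc 0$ proves the theorem.
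\end{proof}

\end{document}
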